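\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\fac}{\mathcal{F}}
\newcommand{\cli}{\mathcal{C}}
\newcommand{\lam}{\mathcal{L}}
\newcommand{\prt}{\mathcal{P}}
\newcommand{\cel}{\mathcal{H}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\conn}{\mathit{conn}}
\newcommand{\pen}{\mathit{pen}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\title{An Approximation Scheme for Fault-Tolerant Facility Placement\\
in Planar and Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

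\begin{document}
\maketitle

\begin{abstract}
We give a deterministic polynomial-time approximation scheme for
Fault-Tolerant Facility Placement and Fault-Tolerant Facility Location in
edge-weighted graphs that exclude a fixed minor. Opening costs and demands
are arbitrary and may be written in binary, as may limits on the number of
facilities per site. Both problems are strongly NP-hard already on trees,
so they have no fully polynomial scheme unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

An instance of the \emph{Fault-Tolerant Facility Placement} problem (FTFP)
consists of a set $\fac$ of $n$ \emph{sites} and a set $\cli$ of
\emph{clients} in a metric space. Any number of facilities may be opened
at site $i$, for $f_i\ge0$ each. Client $j$ has a positive integer demand
$r_j$ and must be connected to $r_j$ distinct open facilities, which may
share a site. A connection from $j$ to site $i$ costs the distance
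$d_{ij}$, and the total of opening and connection costs is to be
minimized.

Unit demands give the uncapacitated facility location problem (UFL), and a
limit of one facility per site gives \emph{Fault-Tolerant Facility
Location} (FTFL). To cover all of these at once we allow each site a limit
$u_i\in\{1,2,\dots,\infty\}$ and speak of \emph{FTFP with limits}. This is
the constrained resource allocation problem of Liao, Shen and
Guo~\cite{LSG}. Demands and limits are written in binary, so a solution
may contain exponentially many facilities.

In general metrics UFL is hard to approximate below the constant
$1.463\ldots$ of Guha and Khuller~\cite{GK}. Li~\cite{Li} obtained ratio
$1.488$, and Hajiaghayi, Mahdian and Mirrokni~\cite{HMM} recently closed
the gap. Much better ratios are possible when the distances come from a
structured network. UFL can be solved exactly on trees~\cite{Kolen}.
Cohen-Addad, Klein and Mathieu~\cite{CKM} gave a polynomial-time
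approximation scheme (PTAS) for uniform opening costs in minor-free
graphs. For arbitrary opening costs, Cohen-Addad, Pilipczuk and
Pilipczuk~\cite{CPP} gave a PTAS in planar graphs, and with Le~\cite{CLPP}
a quasi-polynomial scheme in minor-free graphs.

FTFL goes back to Jain and Vazirani~\cite{JV}, and Byrka, Srinivasan and
Swamy~\cite{BSS} approximate it within $1.7245$. Its $k$-median
counterpart is polynomial on lines and on hierarchically well-separated
trees~\cite{HHLLS}.

FTFP is due to Xu and Shen~\cite{XS}. Yan and Chrobak~\cite{YC11}, whose
paper is our starting point, reduced it to FTFL for algorithms whose
guarantee is relative to the linear program. They also obtained ratio
$1+O(n/R)$, where $R$ is the least demand. They later reached ratio
$1.575$~\cite{YC12}, and Rybicki and Byrka~\cite{RB} gave a ratio that
starts at $1.515$ and tends to $1$ as $R$ grows. In these results the
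ratio is near $1$ only if every demand is large. We know of no earlier
PTAS for FTFP or FTFL in planar graphs.

We show that in such networks fault tolerance does not stand in the way of
an approximation scheme, whatever the demands are.

\begin{theorem}\label{thm:main}
Fix an integer $h$ and $\varepsilon>0$. There is a deterministic
polynomial-time $(1+\varepsilon)$-approximation algorithm for FTFP with
limits, and hence for FTFP and FTFL, on instances whose distances are the
shortest-path distances of a given edge-weighted graph with no $K_h$
minor.
\end{theorem}

Planar graphs are covered by $h=5$. The degree of the polynomial depends
on $h$ and $\varepsilon$ and is very large. The theorem cannot be improved
to an exact algorithm or a fully polynomial scheme unless
$\mathrm{P}=\mathrm{NP}$: we show that FTFP and FTFL, unlike UFL, are
strongly NP-hard on trees (Theorem~\ref{thm:hard}).

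The closest earlier result is the planar scheme for UFL in~\cite{CPP}. We
follow it in first bounding the connection distances of a near-optimal
solution, and then separating the distance scales by Baker's shifting
method~\cite{Baker}. With demands, however, the scales do not become
independent instances. Two clients at one vertex may need facilities at
very different distances, and one facility may be counted by clients at
every scale. Also, a client depends on the number of facilities in a whole
ball, so it is not enough to preserve its path to one facility.

Our approach has three steps. Section~\ref{sec:reduction} shows that some
near-optimal integral solution lies within polynomial distance of the
fractional optimum. As a result the reduction of~\cite{YC11}, with wider
margins, works for arbitrary FTFL algorithms. Section~\ref{sec:scheme}
replaces the FTFL objective by penalties for balls that contain too few
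facilities. The penalties add up to only $O(\OPT/\varepsilon)$ over all
scales together, so a small fraction of them can be ignored.
Sections~\ref{sec:portals} and~\ref{sec:requests} show that after dropping
a small fraction of the balls and slightly enlarging the others, the
penalty problem can be solved exactly.

\section{The LP Formulation}\label{sec:lp}

With $y_i$ counting the facilities at site $i$ and $x_{ij}$ the
connections from client $j$ to that site, the linear relaxation is
\begin{alignat}{3}
 &\textrm{minimize} &\quad&\textstyle\sum_{i\in\fac}f_iy_i
   +\sum_{i\in\fac,j\in\cli}d_{ij}x_{ij} \label{eqn:lp}\\ \notag
 &\textrm{subject to}&&\textstyle\sum_{i\in\fac}x_{ij}\ge r_j,
   &\quad&\forall j\in\cli\\ \notag
 &&&0\le x_{ij}\le y_i\le u_i, &&\forall i\in\fac,\ j\in\cli.
\end{alignat}
We assume that it is feasible, and write $\LP^\ast$ and $\OPT$ for its
fractional and integral optima. We also assume $n\ge2$, as one site is a
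trivial case.

Once $y$ is fixed, an optimal $x$ is the \emph{greedy assignment}. Client
$j$ orders the sites by distance, with a fixed rule for ties, and takes
\begin{equation}\label{eqn:greedy}
 x_{ij}=\min\Big\{y_i,\ \big(r_j-\textstyle\sum_{i'\text{ before }i}y_{i'}\big)^+\Big\},
\end{equation}
where $z^+=\max\{z,0\}$. Let $B(v,t)$ be the closed ball of radius $t$
around $v$, and let $y(S)$ be the sum of $y_i$ over the sites located in
$S$. Client $j$ has $(r_j-y(B(j,t)))^+$ units of connection longer than
$t$. Therefore $y$ has cost
\begin{equation}\label{eqn:cost}
 \cost(y)=f(y)+\conn(y),\qquad f(y)=\sum_i f_iy_i,\qquad
 \conn(y)=\sum_j\int_0^\infty\big(r_j-y(B(j,t))\big)^+dt.
\end{equation}
This is infinite if $y$ opens too few facilities for some client.

\section{A Reduction for Large Demands}\label{sec:reduction}

In this section we reduce FTFP with limits to FTFL without changing the
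underlying metric space.

\begin{theorem}\label{thm:reduction}
Fix $\varepsilon>0$. Suppose that FTFL has a polynomial-time
$\rho$-approximation algorithm on a class of metric spaces, where several
sites or clients may occupy one point. Then FTFP with limits has a
polynomial-time $(1+\varepsilon)\rho$-approximation algorithm on the same
class.
\end{theorem}

The reduction in~\cite{YC11} commits to almost all of the integer part of
an optimal fractional solution $(x^\ast,y^\ast)$. This preserves the
fractional optimum, but a PTAS has to be compared with the integral one.
The proximity theorem of Cook et al.~\cite{CGST} places an integral
optimum near $y^\ast$, but its bound involves subdeterminants, which can
be exponential. For nearly optimal solutions there is a polynomial bound.

\begin{lemma}\label{lem:proximity}
For every integer $m\ge1$ there is a feasible integral vector $y$ with
$\cost(y)\le(1+12/m)\OPT$ and $|y_i-y_i^\ast|\le n^m+1$ for all $i$.
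\end{lemma}

\begin{proof}
Write an optimal integral vector as $y^\ast+e$. Then
$\sum_if_i|e_i|\le\LP^\ast+\OPT\le2\,\OPT$. For a threshold $T\ge1$ let
\[
 e'_i=\begin{cases}\min\{e_i,nT\}&\text{if }e_i\ge-T,\\0&\text{otherwise,}\end{cases}
 \qquad
 e''_i=\begin{cases}e_i&\text{if }e_i>T,\\ \min\{0,e_i+nT\}&\text{otherwise.}\end{cases}
\]
Both numbers lie between $0$ and $e_i$, so $y^\ast+e'$ and $y^\ast+e''$
are nonnegative and respect the limits. The excess
$\xi_i=e'_i+e''_i-e_i$ is $0$ if $|e_i|\le T$ and $\min\{|e_i|,nT\}$
otherwise.

We claim that for every set $B$ of sites, both $e'(B)$ and $e''(B)$ are at
least $\mu=\min\{0,e(B)\}$. If some $i\in B$ has $e_i\ge nT$, then
$e'(B)\ge0$, since no entry of $e'$ is below $-T$. Otherwise $e'\ge e$ on
$B$. If some $i\in B$ has $e_i\le-nT$, then $e''(B)\ge e(B)$, since
$e''_i-e_i=nT$ and no entry of $e''-e$ is below $-T$. Otherwise $e''\ge0$
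on $B$. This proves the claim.

For a convex nonincreasing function $\phi$, the claim and $\xi\ge0$ give
\[
 \phi(e'(B))+\phi(e''(B))\le\phi(\mu)+\phi\big(e'(B)+e''(B)-\mu\big)
 \le\phi(0)+\phi(e(B)).
\]
Apply this to $\phi(z)=(r_j-y^\ast(B)-z)^+$ for each ball
in~(\ref{eqn:cost}). We get
\[
 \cost(y^\ast+e')+\cost(y^\ast+e'')\le\LP^\ast+\OPT+f(\xi).
\]
The second cost is at least $\LP^\ast$, so the first is at most
$\OPT+f(\xi)$. Now let $y_i=\ceil{y_i^\ast+e'_i}$. Only entries with
$|e_i|>T$ are changed by the rounding, and they have $\xi_i\ge1$. Hence
$\cost(y)\le\OPT+2f(\xi)$, and $|y_i-y_i^\ast|\le nT+1$.

It remains to choose $T$ among $1,n,\dots,n^{m-1}$. The values of $\xi_i$
over these choices add up to at most $3|e_i|$: the last nonzero one is at
most $|e_i|$, and the earlier ones are distinct powers of $n$ below
$|e_i|$. So some choice has $f(\xi)\le6\,\OPT/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
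Let $m=\ceil{12/\varepsilon}$ and $M=n^m+1$. Solve~(\ref{eqn:lp}), with
$x^\ast$ the greedy assignment of $y^\ast$, and put
\[
 \hat y_i=\big(\floor{y_i^\ast}-(2n+2)M\big)^+,\qquad
 \hat x_{ij}=\min\big\{\hat y_i,\ (\floor{x_{ij}^\ast}-nM)^+\big\}.
\]
Let $S_1$ be the partial solution $(\hat x,\hat y)$. The residual instance
$\I_2$ has demands $r_j-\sum_i\hat x_{ij}$ and limits
$\min\{u_i-\hat y_i,(2n+4)M\}$. We remove clients of demand zero and
replace each site by as many copies as its limit. This makes $\I_2$ an
FTFL instance of polynomial size. We return $S_1$ together with a
$\rho$-approximate solution of $\I_2$.

To bound the cost, take $y$ from Lemma~\ref{lem:proximity} and its greedy
assignment $x$. By~(\ref{eqn:greedy}), $|x_{ij}-x_{ij}^\ast|\le nM$. Thus
$x\ge\hat x$ and $0\le y_i-\hat y_i\le(2n+4)M$. We check that
$x_{ij}-\hat x_{ij}\le y_i-\hat y_i$. This is clear if
$\hat x_{ij}=\hat y_i$. Otherwise $\hat y_i>0$, and
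\[
 x_{ij}-\hat x_{ij}\le2nM+1\le(2n+1)M\le y_i-\hat y_i.
\]
So $(x-\hat x,y-\hat y)$ is feasible for $\I_2$, and our solution costs at
most
\[
 \cost(S_1)+\rho\cdot\OPT(\I_2)\le\rho\cdot\cost(y)\le(1+\varepsilon)\rho\cdot\OPT.\qedhere
\]
\end{proof}

\section{A $(1+\varepsilon)$-Approximation Algorithm}\label{sec:scheme}

In this section we give the scheme for FTFL, which by
Theorem~\ref{thm:reduction} is all that Theorem~\ref{thm:main} requires.
Sites and clients are placed at vertices of a $K_h$-minor-free graph
$G=(V,E)$ with distance function $d$. We may assume that $G$ is connected
and, after contracting and scaling, that edge lengths are positive
integers. Balls are subsets of $V$, and diameters are measured with $d$.
A solution is a set $Y$ of sites, and $Y(S)$ is the number of its sites
located in $S\subseteq V$. Let $d_k(j,Y)$ be the distance from $j$ to its
$k$-th nearest site in $Y$, or $\infty$ if $|Y|<k$. Then
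$\conn(Y)=\sum_j\sum_{k\le r_j}d_k(j,Y)$. We take $\varepsilon\le1$
rational.

A \emph{request} is a tuple $(v,t,k,w)$ with a center $v\in V$, a radius
$t\ge0$, an integer $k\le n$ and a weight $w\ge0$. For a list of requests
and $s\ge1$, let $\pen_s(Y)$ be the total weight of those with
$Y(B(v,st))<k$. We use the following subroutine, which is proved in
Section~\ref{sec:requests}.

\begin{theorem}\label{thm:requests}
Fix $h$ and a rational $\eta\in(0,1]$. Given sites and requests of total
weight $W$ in a $K_h$-minor-free graph, we can find in deterministic
polynomial time a set $Y\subseteq\fac$ such that
\[
 f(Y)+\pen_{1+\eta}(Y)\le f(Y')+\pen_1(Y')+\eta W
 \qquad\text{for all }Y'\subseteq\fac.
\]
\end{theorem}

Formula~(\ref{eqn:cost}) already expresses $\conn$ by requests, but their
weight is not bounded in terms of $\OPT$. We will cut off each connection
at a \emph{deadline}, and add further requests that pay for restoring the
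deadlines when they are missed. Both steps work on laminar families, which
we obtain from the following known result. It was derived in~\cite{KLMN}
from the decomposition of Klein, Plotkin and Rao~\cite{KPR}; better
constants are in~\cite[Theorem~1]{Filtser}.

\begin{fact}\label{fact:cover}
There are integers $Q,\alpha\ge1$, depending only on $h$, with this
property. For each $\Delta>0$ we can compute in polynomial time $Q$
partitions of $V$ into parts of diameter at most $\alpha\Delta$, such that
every ball of radius $\Delta$ lies in a part of one of them.
\end{fact}

Partitions at different scales can be \emph{nested} in a standard way (see,
e.g.,~\cite{FL}). Suppose that $\Delta_\ell\ge4\Delta_{\ell-1}$ and that
$\prt_\ell$ is a partition into parts of diameter at most
$\alpha\Delta_\ell$, for $\ell\ge1$. We define partitions $\cel_\ell$,
whose parts we call \emph{cells}, and fix one representative vertex in
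each cell. The cells of $\cel_0$ are the singletons. To form $\cel_\ell$,
merge the cells of $\cel_{\ell-1}$ whose representatives lie in the same
part of $\prt_\ell$. Induction on $\ell$ gives:
\begin{itemize}
\item[(N)] Cells of $\cel_\ell$ have diameter at most $2\alpha\Delta_\ell$.
If $B(v,t+2\alpha\Delta_{\ell-1})$ lies in a part of $\prt_\ell$, then
$B(v,t)$ lies in a cell of $\cel_\ell$.
\end{itemize}

\begin{lemma}\label{lem:laminar}
Let $\beta=16\alpha^2$. We can compute in polynomial time laminar families
$\lam_1,\dots,\lam_Q$, each containing $V$ and all singletons, such that
every ball $B(v,t)$ lies in a set of diameter at most $\beta t$ from one
of them.
\end{lemma}

\begin{proof}
Take $\Delta_\ell=(4\alpha)^\ell$, up to the first value above twice the
diameter of $G$. Nest the $q$-th partitions of Fact~\ref{fact:cover} at
these scales, and let $\lam_q$ consist of $V$ and all the cells. If $t<1$
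the ball is a singleton, and if $t$ is at least the diameter we use $V$.
Otherwise take the least $\ell$ with $t\le\Delta_\ell/2$. Since
$t+2\alpha\Delta_{\ell-1}\le\Delta_\ell$, property (N) gives a cell that
contains the ball and has diameter at most $2\alpha\Delta_\ell\le\beta t$.
\end{proof}

Sets from different families are regarded as different objects. The
\emph{children} of a set are its maximal proper subsets in its family.
They partition the set, unless it is a singleton.

We now compute the deadlines. Each set solves a local problem in which
connections are discounted by the factor $\varepsilon$. If even this
discounted problem opens $\kappa$ facilities, then an optimal solution can
cheaply be made to have $\kappa$ facilities there, for all sets at once.

\begin{lemma}\label{lem:deadlines}
We can compute in polynomial time numbers $\sigma_{jk}\ge0$, for
$j\in\cli$ and $1\le k\le r_j$, such that
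\begin{itemize}
\item[(a)] $\sum_{j,k}\sigma_{jk}\le\beta Q\cdot\OPT/\varepsilon$, and
\item[(b)] some solution $Y^\circ$ of cost at most $(1+\varepsilon)\OPT$
has $d_k(j,Y^\circ)\le\sigma_{jk}$ for all $j,k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $O$ be an optimal solution and $T=1+Q\cdot\cost(\fac)/\varepsilon$.
Let $S(j,t)$ be the set that Lemma~\ref{lem:laminar} gives for $B(j,t)$,
using the least radius that defines this ball. Then $S(j,t)$ is a
right-continuous step function of $t$ with at most $|V|$ steps, and
$B(j,t)\subseteq S(j,t)\subseteq B(j,\beta t)$. For each set $S$ of each
family define the convex nonincreasing function
\[
 g_S(z)=\varepsilon\sum_j\int_{\{t\in[0,T):\,S(j,t)=S\}}(r_j-z)^+\,dt .
\]
Summing over all families and using~(\ref{eqn:cost}), we have
\begin{equation}\label{eqn:proxy}
 \sum_Sg_S(O(S))\le\varepsilon\cdot\conn(O).
\end{equation}
For $S\in\lam_q$ let $\Psi_S(Y)$ be the opening cost of the sites of $Y$
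located in $S$, plus the sum of $g_{S'}(Y(S'))$ over all $S'\in\lam_q$
with $S'\subseteq S$. Let $Z_S$ be a set of sites in $S$ that minimizes
$\Psi_S$, and let $\kappa_S=|Z_S|$. To compute it, tabulate the minimum of
$\Psi_S$ for each number of open sites, combining the tables of the
children one at a time.

We first define the deadlines and prove (a). The minimum of $\Psi_S$ is at
least $g_S(\kappa_S)$ plus the minima of its children. Hence
$\sum_{S\in\lam_q}g_S(\kappa_S)\le\Psi_V(O)$, with $V$ taken as the root
of $\lam_q$. Adding over $q$ and using~(\ref{eqn:proxy}),
\begin{equation}\label{eqn:telescope}
 \sum_j\int_0^T\big(r_j-\kappa_{S(j,t)}\big)^+dt
 \le\frac{Qf(O)+\varepsilon\cdot\conn(O)}{\varepsilon}
 \le\frac{Q\cdot\OPT}{\varepsilon}<T.
\end{equation}
So for each $k\le r_j$ there is a least $t=t_{jk}<T$ with
$\kappa_{S(j,t)}\ge k$. Put $\sigma_{jk}=\beta t_{jk}$. At most
$(r_j-\kappa_{S(j,t)})^+$ indices $k$ have $t_{jk}>t$, so
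$\sum_{j,k}t_{jk}$ is at most the left side of~(\ref{eqn:telescope}). This
gives (a).

For (b), fix $q$. Among the supersets of $O$ that minimize $\Psi_V$, let
$Y_q$ be a maximal one. From $\Psi_V(Y_q)\le\Psi_V(O)$ we get
$f(Y_q\setminus O)\le\sum_{S\in\lam_q}g_S(O(S))$.

We claim that $Y_q(S)\ge\kappa_S$ for all $S\in\lam_q$. The argument is
the usual exchange for laminar convex functions~\cite{Murota}. Suppose
that $Y_q(S)<Z_S(S)$. Descend from $S$ to a singleton, always moving to a
child $S'$ with $Y_q(S')<Z_S(S')$. At that singleton there is a site
$i\in Z_S\setminus Y_q$. The members of $\lam_q$ inside $S$ that contain
the location of $i$ are exactly the sets visited, so convexity gives
\[
 \Psi_S(Y_q\cup\{i\})-\Psi_S(Y_q)\le\Psi_S(Z_S)-\Psi_S(Z_S\setminus\{i\})\le0 .
\]
The other terms of $\Psi_V$ do not increase when $i$ is added. This
contradicts the maximality of $Y_q$.

Let $Y^\circ=\bigcup_qY_q$. It contains $O$, and by~(\ref{eqn:proxy}) its
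additional sites cost at most $\varepsilon\cdot\OPT$. By the claim it has
at least $k$ sites in $S(j,t_{jk})\subseteq B(j,\sigma_{jk})$.
\end{proof}

The subroutine may return a set that misses some deadlines. The next lemma
sets prices in advance that cover the repair of any such set.

\begin{lemma}\label{lem:repair}
Let $\lam$ be one of the families, and let integers $\lambda_S\ge0$
satisfy $Y^\circ(S)\ge\lambda_S$ for all $S\in\lam$. Without knowing
$Y^\circ$, we can compute in polynomial time triples $(S,k,\pi)$, with
$S\in\lam$, $k\le\lambda_S$ and a price $\pi\ge0$, such that
\begin{itemize}
\item[(a)] the prices add up to at most $f(Y^\circ)$, and
\item[(b)] any $Y\subseteq\fac$ can be extended in polynomial time to a
set $Y'$ with $Y'(S)\ge\lambda_S$ for all $S\in\lam$, where
$f(Y'\setminus Y)$ is at most the total price of the triples with $Y(S)<k$.
\end{itemize}
\end{lemma}

\begin{proof}
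Start with $K=\emptyset$ and process the sets, children before parents.
While the current set has $K(S)<\lambda_S$, add to $K$ a cheapest unused
site $i$ in $S$, and record $(S,k,f_i)$, where $k$ is the new value of
$K(S)$.

Fix a number $c\ge0$. Call a site \emph{expensive} if it costs more than
$c$, and call a set \emph{marked} once an expensive site has been added
during its processing. Consider a moment at which all marked sets are
completely processed, and let $S_1,\dots,S_p$ be the maximal marked sets.
They are disjoint and contain all expensive sites of $K$. Every
inexpensive site in $S_a$ belongs to $K$. Moreover
$K(S_a)=\lambda_{S_a}$. Indeed, this held when $S_a$ was finished, and any
site added in $S_a$ later would be expensive and would mark a larger set.

At the end of the process, it follows that $Y^\circ$ has at least as many
expensive sites as $K$ in each $S_a$, and therefore in total. Integrating
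over $c$ gives $f(K)\le f(Y^\circ)$, which is (a).

For (b), start with $Y'=Y$ and replay the process. At a triple
$(S,k,\pi)$, if $Y'(S)<k$, add to $Y'$ a cheapest site in $S$ that it does
not contain. We maintain $Y'(S)\ge K(S)$ for the set being processed, with
$K$ taken at the corresponding moment. When the processing of $S$ begins,
this follows by summing over its children, or from $K(S)=0$ for a
singleton. Thus $Y'(S)\ge k-1$ before the triple, and one addition is
enough.

Suppose that an addition is needed. Use the observation above with
$c=\pi$, just after this triple was recorded. Neither $S$ nor any larger
set is marked at that moment. Each $S_a\subset S$ has
$Y'(S_a)\ge\lambda_{S_a}=K(S_a)$, while $Y'(S)<K(S)$. So $K\setminus Y'$
has a site in $S$ outside all the $S_a$, and this site costs at most
$\pi$. Finally, $Y(S)\le Y'(S)<k$, so the triple is among those counted
in~(b).
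\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the deadlines. Assign each pair $(j,k)$ to a set from
Lemma~\ref{lem:laminar} with
\[
 B(j,2\sigma_{jk})\subseteq S\subseteq B(j,2\beta\sigma_{jk}).
\]
Let $\lambda_S$ be the largest $k$ in a pair assigned to $S$, or $0$ if
there is none. If $\lambda_S>0$, let $j_S$ and $\sigma_S$ be the client
and the deadline of such a pair. Then
$Y^\circ(S)\ge Y^\circ(B(j_S,\sigma_S))\ge\lambda_S$, so
Lemma~\ref{lem:repair} applies to each family. Let
$\eta=\varepsilon^2/(4\beta^2Q)$. We create two kinds of requests.

Each triple $(S,k,\pi)$ gives a \emph{repair request}
$(j_S,\sigma_S,k,\pi)$. These contribute nothing to $\pen_1(Y^\circ)$. If
$Y(S)<k$, the request is counted in $\pen_{1+\eta}(Y)$, because
$B(j_S,(1+\eta)\sigma_S)\subseteq S$.

For each pair $(j,k)$, cut the interval $[0,2\beta\sigma_{jk})$ at the
distances from $j$ to the vertices. Each piece $[t,t')$ gives a
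\emph{connection request} $(j,t,k,t'-t)$. For any $Y$, these requests
together contribute exactly $\min\{d_k(j,Y),2\beta\sigma_{jk}\}$ to
$\pen_1(Y)$, and at least $1/(1+\eta)$ times this amount to
$\pen_{1+\eta}(Y)$.

In particular $f(Y^\circ)+\pen_1(Y^\circ)=\cost(Y^\circ)$. The total
weight of the requests is
\[
 W\le Qf(Y^\circ)+2\beta\sum_{j,k}\sigma_{jk}\le4\beta^2Q\cdot\OPT/\varepsilon .
\]
Theorem~\ref{thm:requests} therefore returns a set $Y$ with
$f(Y)+\pen_{1+\eta}(Y)\le(1+2\varepsilon)\OPT$.

Extend $Y$ by Lemma~\ref{lem:repair}(b) for each family, and output the
union $Y'$ of the extensions. It has
$d_k(j,Y')\le\min\{d_k(j,Y),2\beta\sigma_{jk}\}$ for all $j$ and
$k\le r_j$, so it is feasible. The repair requests pay for the added
sites, and the connection requests pay for the connections up to the
factor $1+\eta$. Hence
\[
 \cost(Y')\le(1+\eta)\big(f(Y)+\pen_{1+\eta}(Y)\big)
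 \le(1+\varepsilon)(1+2\varepsilon)\OPT .
\]
Rescaling $\varepsilon$ and applying Theorem~\ref{thm:reduction} finishes
the proof.
\end{proof}

\section{Portals at a Single Scale}\label{sec:portals}

In this section we describe the distances of $G$ at one scale by a tree of
bounded depth. For most vertices the description is accurate on the whole
ball around the vertex, which is what counting facilities requires. A node
of a tree counts as its own ancestor.

\begin{lemma}\label{lem:portals}
Fix $h$ and positive integers $a$ and $R$. There is a constant $K$ with
the following property. Given $\delta>0$ and $D=R\delta$, we can compute
in polynomial time a random rooted tree with leaf set $V$ and depth at
most $K$, a set of at most $K$ vertices (\emph{portals}) at each node, and
a set of \emph{good} vertices, such that
\begin{itemize}
\item[(a)] each vertex is good with probability at least $1-1/a$, and
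\item[(b)] if $v$ is good and $d(v,v')\le D$, then some common ancestor of
$v$ and $v'$ has a portal $z$ with $d(v,z)+d(z,v')\le d(v,v')+4\delta$.
\end{itemize}
The only randomness is a uniform seed from a finite set that depends only
on $h$, $a$ and $R$.
\end{lemma}

We use the buffered cop decomposition of Chang, Conroy, Le, Milenkovi\'c,
Solomon and Than \cite[Section~3]{CCLMST}; see also
\cite[Section~4.1]{Filtser}. We state the properties that we need, with
slightly weakened constants.

\begin{fact}\label{fact:cop}
For $\delta>0$ we can compute in polynomial time a partition of $V$ into
\emph{supernodes} and a rooted tree on the supernodes with the following
properties. Here $\dom(X)$ is the subgraph induced by $X$ and its
descendants, and $N(X)$ is the set of supernodes outside $\dom(X)$ that
have an edge to $\dom(X)$.
\begin{itemize}
\item[(i)] $N(X)$ consists of at most $h$ proper ancestors of $X$.
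\item[(ii)] $X$ contains a \emph{skeleton}, which is a union of at most
$h$ shortest paths of $\dom(X)$ starting at one vertex $o_X$. Every vertex
of $X$ is within distance $\delta$ of the skeleton in $\dom(X)$.
\item[(iii)] If $Z\notin N(X)$ is a proper ancestor of $X$, then every
path in $\dom(Z)$ from $\dom(X)$ to $Z$ is longer than $\delta/h$.
\end{itemize}
\end{fact}

The first step of the proof below is a variant of bounds
in~\cite{Filtser,BP}. The next two adapt layering arguments for unweighted
graphs from~\cite{DS,Dvorak}.

\begin{proof}[Proof of Lemma~\ref{lem:portals}]
\emph{Few ancestors are close.} Let $A_q(X)$ be the set of proper
ancestors $Z$ of $X$ such that $\dom(Z)$ contains a path of length at most
$q\delta/h$ from $\dom(X)$ to $Z$. Let $m_q=\max_X|A_q(X)|$. Then $m_0=0$,
and we claim that $m_{q+1}\le h+h^2(1+m_q)$.

Take $Z\in A_{q+1}(X)\setminus N(X)$ and a path that witnesses it. When
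the path first leaves $\dom(X)$, it enters a member of $N(X)$ strictly
below $Z$. Let $X'$ be the highest member of $N(X)$ strictly below $Z$.
When the path first leaves $\dom(X')$, it enters some $X''\in N(X')$ that
is equal to $Z$ or below $Z$. By the choice of $Z$ and $X'$ we have
$X''\notin N(X)$. Up to this point the path lies in $\dom(X'')$, so by
(iii) it has used length more than $\delta/h$. Hence $Z=X''$ or
$Z\in A_q(X'')$. There are at most $h^2$ choices of $X''$, and the claim
follows.

Put $A(X)=A_{hR}(X)$, which corresponds to paths of length at most $D$.
Then $|A(X)|\le\omega$ for a constant $\omega\ge1$. As domains are nested,
\begin{equation}\label{eqn:closed}
 Z,Z'\in A(X)\text{ and }Z'\text{ strictly above }Z\quad\Longrightarrow\quad Z'\in A(Z).
\end{equation}

\emph{Removing long chains.} A \emph{chain} is a sequence of supernodes
$X_1,X_2,\dots$ with $X_{p+1}\in A(X_p)$. Let $\rank(X)=0$ if $A(X)$ is
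empty. Otherwise let $\rank(X)=1+\rank(P)$, where $P$ is the highest
member of $A(X)$. We claim that each $Z\in A(X)$ has rank $\rank(X)-1$ or
$\rank(X)$. This is clear for $Z=P$. For other $Z$ we have $P\in A(Z)$
by~(\ref{eqn:closed}), and induction from the root gives
$\rank(P)\le\rank(Z)\le\rank(P)+1$.

Let $b=2a\omega(\omega+1)$. Delete the supernodes whose rank has a
uniformly random residue modulo $b$. A chain of surviving supernodes now
splits into fewer than $b$ segments of constant rank. If we restrict the
sets $A(X)$ to the supernodes of one rank, (\ref{eqn:closed}) remains true
and their maximum size drops. We can thus repeat the procedure within each
rank, for $\omega$ rounds in all, with one random residue per round. Each
supernode is deleted with probability at most $\omega/b$, and every chain
of survivors has at most $b^\omega$ members. Deletion is only a label: the
graph and the domains do not change.

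Form a forest on the survivors, in which the parent of $X$ is the lowest
survivor in $A(X)$. Its upward paths are chains. By~(\ref{eqn:closed}) and
induction, every survivor in $A(X)$ is a forest ancestor of a surviving
$X$. For a vertex $v$ in supernode $X$, let $A[v]=A(X)\cup\{X\}$. The
\emph{list} of $v$ is the forest path from a root down to the lowest
survivor in $A[v]$, and is empty if there is no such survivor. The list
has at most $b^\omega$ members. It includes all survivors in $A[v]$, and
the domain of each member contains $v$.

\emph{Cutting the skeletons.} For $v$ in $\dom(Z)$ let $\varphi_Z(v)$ be
the distance from $o_Z$ to $v$ in $\dom(Z)$, or $0$ if there is no path.
Let $c=2ab^\omega$ and $L=3Dc$. Draw $\theta$ uniformly from
$\{0,3D,\dots,3D(c-1)\}$, and call $\floor{(\varphi_Z(v)+\theta)/L}$ the
\emph{$Z$-ring} of $v$. The \emph{address} of $v$ is the sequence of pairs
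($Z$, $Z$-ring of $v$) along its list, followed by $v$ itself. Our tree
consists of all prefixes of addresses, so its depth is at most
$b^\omega+1$.

Consider a node whose last pair is $(Z,s)$. Take each skeleton path of $Z$
and each interval $[p\delta,(p+1)\delta)$, with $p$ an integer, that meets
$[sL-\theta-\delta,(s+1)L-\theta+\delta]$. If the path has a vertex with
$\varphi_Z$ in this interval, make one such vertex a portal of the node.
This gives at most $h(L/\delta+4)$ portals, a constant. Every vertex of
$Z$ in $Z$-ring $s$ is within $2\delta$ of one of them, by (ii). The root
and the leaves have no portals.

Call $v$ good if all of $A[v]$ survives and, for each $Z$ in its list,
$\varphi_Z(v)+\theta$ is more than $D$ away from every multiple of $L$.
For a fixed $Z$, at most one value of $\theta$ violates the latter
condition. So $v$ fails to be good with probability at most
$(\omega+1)\omega/b+b^\omega/c=1/a$, which is (a).

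For (b), take a shortest path from $v$ to $v'$, and let $Z$ be a supernode
of least depth that it meets. By (i) the path lies in $\dom(Z)$, so
$Z\in A[v]\cap A[v']$. Since $v$ is good, $Z$ survives, and the lists of
$v$ and $v'$ agree up to and including $Z$. For each $Z'$ in this common
part, the path lies in $\dom(Z')$ and has length at most $D$. All its
vertices therefore have the same $Z'$-ring as $v$. Thus the prefix of the
address of $v$ that ends at $Z$ is a common ancestor of $v$ and $v'$. A
vertex of the path in $Z$ is within $2\delta$ of a portal of this node,
which gives (b).
\end{proof}

\section{Approximation for Ball Requests}\label{sec:requests}

In this section we prove Theorem~\ref{thm:requests}. We discard each
request with probability at most $\eta$. For each remaining request
$\tau=(v,t,k,w)$ we construct a set $S_\tau$ with
\begin{equation}\label{eqn:sandwich}
 B(v,t)\subseteq S_\tau\subseteq B(v,(1+\eta)t).
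\end{equation}
We then find a set $Y$ that exactly minimizes $f(Y)$ plus the weight of
the remaining requests with $Y(S_\tau)<k$. The random choices have only a
constant number of outcomes, so we can try them all and keep one that
discards weight at most $\eta W$. By~(\ref{eqn:sandwich}), the resulting
$Y$ satisfies the theorem.

\paragraph{Scales and cells.}
Let $a=\ceil{(Q+2)/\eta}$, $\mu=14\alpha/\eta$ and $\Lambda=\ceil{4a\mu}$.
Draw $s$ uniformly from $\{1,\dots,a\}$ and put
$\Delta_\ell=\Lambda^{a\ell-s}$ for $0\le\ell\le\ell_{\max}$. Here
$\ell_{\max}\ge1$ is the first index for which $\Delta_\ell/(4a)$ exceeds
all the radii and the diameter of $G$. It is polynomial in the input size.

A request of radius $t<1$ has \emph{level} $0$, and we keep it with
$S_\tau=\{v\}$. A request of radius $t\ge1$ has level $\ell\ge1$ if
\begin{equation}\label{eqn:level}
 \mu\Delta_{\ell-1}\le t<\Delta_\ell/(4a).
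\end{equation}
We discard the requests without a level. Since $\mu\Delta_0\le1$, their
radii lie in gaps $[\Delta_\ell/(4a),\mu\Delta_\ell)$. Gaps for different
values of $s$ are disjoint, so a request is discarded here with
probability at most $1/a$.

Next we turn Fact~\ref{fact:cover} into a random partition $\prt_\ell$ for
each $1\le\ell<\ell_{\max}$. (A stronger conversion of this kind appears
in~\cite{CF}.) Take the $Q$ partitions for $\Delta_\ell$. Let
$\partial_q(v)$ be the distance from $v$ to the complement of its part in
the $q$-th one. This function is $1$-Lipschitz or identically infinite,
and each $v$ has $\partial_q(v)>\Delta_\ell$ for some $q$. Draw $s'$
uniformly from $\{1,\dots,a\}$, once for all levels. Label $v$ with the
first $q$ such that $\partial_q(v)>s'\Delta_\ell/a$, and with its part in
that partition. The parts of $\prt_\ell$ are the classes of equal labels.

All vertices of a ball $B(v,t')$ get the same label unless
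$|\partial_q(v)-s'\Delta_\ell/a|\le t'$ for some $q$. For
$t'<\Delta_\ell/(2a)$ this has probability at most $Q/a$. Put
$\prt_{\ell_{\max}}=\{V\}$ and nest these partitions into
$\cel_0,\dots,\cel_{\ell_{\max}}$. Discard a request of level $\ell\ge1$
if its ball is not inside one cell of $\cel_\ell$.
By~(\ref{eqn:level}) we have
$t+2\alpha\Delta_{\ell-1}\le2t<\Delta_\ell/(2a)$. So, by (N), this happens
with probability at most $Q/a$.

\paragraph{The sets $S_\tau$.}
Fix a level $\ell\ge1$. Apply Lemma~\ref{lem:portals} with
$\delta=\Delta_{\ell-1}$, $D=\Delta_\ell$ and $R=\Lambda^a$, and call the
tree $\tree_\ell$. All levels use the same seed, independent of $s$ and
$s'$. Write $\bar v$ for the representative of the cell of
$\cel_{\ell-1}$ that contains $v$. Discard a request of level $\ell$ and
center $v$ if $\bar v$ is not good. In total, each request has now been
discarded with probability at most $(Q+2)/a\le\eta$.

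Let $\hat d(\bar v,\bar v')$ be the minimum of
$\delta\ceil{d(\bar v,z)/\delta}+\delta\ceil{d(z,\bar v')/\delta}$ over
the portals $z$ of the common ancestors of $\bar v$ and $\bar v'$, or
$\infty$ if there are none. Clearly $\hat d\ge d$. For a remaining request
$\tau=(v,t,k,w)$ of level $\ell$, with $v\in C\in\cel_\ell$, define
\[
 S_\tau=\{v'\in C:\ \hat d(\bar v,\bar v')\le t+(4\alpha+6)\delta\}.
\]
This is a union of cells of $\cel_{\ell-1}$. If $v'\in B(v,t)$, then
$v'\in C$ and $d(\bar v,\bar v')\le t+4\alpha\delta\le D$, so
$v'\in S_\tau$ by Lemma~\ref{lem:portals}(b). If $v'\in S_\tau$, then
$d(v,v')\le t+(8\alpha+6)\delta\le(1+\eta)t$ by~(\ref{eqn:level}). This
proves~(\ref{eqn:sandwich}). Note also that the threshold
$t+(4\alpha+6)\delta$ is at most $D$. From now on we identify $S_\tau$
with the set of sites located in it.

\paragraph{One tree for all scales.}
We build a tree for each cell, whose leaves are sites and remaining
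requests. The tree of $\{v\}\in\cel_0$ is a root whose children are the
sites at $v$ and the requests of level $0$ centered at $v$. For
$C\in\cel_\ell$ with $\ell\ge1$, take a copy of the paths in $\tree_\ell$
from the root to the representatives of the cells $C'\in\cel_{\ell-1}$
inside $C$. Below the representative of $C'$, attach the tree of $C'$ and
one leaf for each request of level $\ell$ centered in $C'$. In the tree of
the top cell $V$, remove the subtrees without sites or requests. Then make
it binary by merging the children of each node one at a time, and suppress
nodes with one child.

For a node of the binary tree, let $U$ be the set of sites and requests
below it. Its \emph{traces} are the members of the two families
\[
 \In(U)=\{S_\tau\cap U:\tau\notin U\},\qquad
 \Out(U)=\{S_\tau\setminus U:\tau\in U\}.
\]

\begin{lemma}\label{lem:traces}
The number of distinct traces of a node is bounded by a function of $h$
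and $\eta$.
\end{lemma}

\begin{proof}
The set $U$ is a union of some child subtrees of a node $\nu$ that was
created for a cell $C\in\cel_\ell$. If $\ell=0$, each member of $\In(U)$
is empty or consists of all sites of $U$, and $|\Out(U)|\le1$. Let
$\ell\ge1$. There are three kinds of requests.

A request outside the tree of $C$ either has level above $\ell$, or has
level at most $\ell$ and center outside $C$. In the first case $S_\tau$ is
a union of cells of $\cel_\ell$, and in the second it is disjoint from
$C$. The trace is thus empty or consists of all sites of $U$.

A request in the tree of a cell $C'\in\cel_{\ell-1}$ inside $C$ has all of
$S_\tau$ in that tree. That tree lies entirely inside or entirely outside
$U$, so the trace is empty.

It remains to consider requests $\tau$ of level $\ell$ with center
$v\in C$. Let $\Pi$ be the path of $\tree_\ell$ from the root to $\nu$.
The \emph{type} of a site at $v'\in C$ records how many nodes of $\Pi$ are
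ancestors of $\bar v'$, and the value
$\min\{\ceil{d(\bar v',z)/\delta},R+1\}$ for each portal $z$ on $\Pi$.
There are at most $(K+1)(R+2)^{K(K+1)}$ types. If exactly one of $\tau$
and the site belongs to $U$, then all common ancestors of $\bar v$ and
$\bar v'$ lie on $\Pi$. So $\tau$ and the type determine whether the site
is in $S_\tau$. The trace of $\tau$ is therefore a union of type classes
of the sites of $C$ on the other side, and the number of such unions is
bounded.
\end{proof}

\paragraph{The dynamic program.}
We keep one counter per trace, much as in dynamic programs for
satisfiability over branch decompositions~\cite{STV}. For functions
$p:\In(U)\to\{0,\dots,n\}$ and $q:\Out(U)\to\{0,\dots,n\}$, let $M_U(p,q)$
be the minimum of
\[
 f(Y)+\sum_{\tau=(v,t,k,w)\in U}w\cdot
 \mathbf{1}\big[\,|Y\cap S_\tau|+q(S_\tau\setminus U)<k\,\big]
\]
over the sets $Y$ of sites in $U$ with $|Y\cap A|=p(A)$ for all
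$A\in\In(U)$. The minimum is $\infty$ if there is no such set. At a leaf
the table is computed directly.

Suppose that $U$ has children $U_1$ and $U_2$. We try all functions $p_1$
on $\In(U_1)$ and $p_2$ on $\In(U_2)$ such that
$p(A)=p_1(A\cap U_1)+p_2(A\cap U_2)$ for all $A\in\In(U)$. Each
$A\in\Out(U_1)$ has $A\cap U_2\in\In(U_2)$ and $A\setminus U\in\Out(U)$,
so we can put
\[
 q_1(A)=\min\{n,\ p_2(A\cap U_2)+q(A\setminus U)\}.
\]
Define $q_2$ symmetrically. Truncation at $n$ does not affect any request,
as $k\le n$. Once $p_1$ and $p_2$ are fixed, the choices in $U_1$ and
$U_2$ are independent. Hence $M_U(p,q)$ is the least value of
$M_{U_1}(p_1,q_1)+M_{U_2}(p_2,q_2)$.

At the root, the entry with $q=0$ is the required minimum, and
backtracking recovers $Y$. By Lemma~\ref{lem:traces}, each table has
polynomial size and is filled in polynomial time. This completes the proof
of Theorem~\ref{thm:requests}, and with it that of Theorem~\ref{thm:main}.

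\section{Hardness on Trees}\label{sec:hard}

In this section we show that demands make the problem hard even where UFL
is easy. Clients of different demands at one vertex can force a prescribed
number of facilities in each of several groups of sites. Such constraints
encode satisfiability, as they do for the matroid median
problem~\cite{KKNSS}.

\begin{theorem}\label{thm:hard}
FTFP and FTFL are strongly NP-hard on edge-weighted trees of height two.
\end{theorem}

\begin{proof}
Take a 3SAT formula with $m$ clauses. The root has a child for each
literal, and each literal has a child for each of its occurrences. All
vertices except the root are sites. Divide the sites into groups
$G_1,\dots,G_p$. First, each variable has a group consisting of its two
literals, with quota $1$. Then each clause has a group consisting of its
three occurrences, with quota $2$. Let $s_g$ be the sum of the first $g$
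quotas, and let $N=p^2$ and $M=2(m+1)N$.

Choose the edge lengths so that the sites of $G_g$ are at distance $D_g$
from the root, where $D_g=N+g$ for a variable and $D_g=2N+g$ for a clause.
Every edge then has length in $[N,N+p]$. Put $\ell_g=D_{g+1}-D_g$ for
$g<p$ and $\ell_p=1$. A site in $G_g$ costs
$M\sum_{g'\ge g}(p-g'+\frac12)\ell_{g'}$. For each $g$, place $M$ clients
of demand $s_g$ at the root. Place one client of demand $1$ at each
occurrence. All numbers are polynomially bounded integers.

Let a feasible solution open $n_g$ facilities in $G_1\cup\dots\cup G_g$.
By~(\ref{eqn:cost}), its opening cost plus the connection cost of the root
clients is
\[
 MD_1\sum_gs_g+M\sum_g\ell_g\,\psi_g(n_g),\qquad\text{where}\quad
 \psi_g(z)=\big(p-g+\tfrac12\big)z+\sum_{g'}(s_{g'}-z)^+ .
\]
The function $\psi_g$ is convex, with slope $-\frac12$ just before $s_g$
and $\frac12$ just after it. So this part of the cost takes its minimum
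value $\Gamma$ when all quotas are met exactly, and otherwise it is at
least $\Gamma+M/2=\Gamma+(m+1)N$.

If the formula is satisfiable, open one facility at each true literal. In
each clause leave one true occurrence closed and open the other two. This
costs at most $\Gamma+m(N+p)<\Gamma+(m+1)N$.

Conversely, a solution of cost below $\Gamma+(m+1)N$ meets all quotas
exactly, so its open literals define a truth assignment. Every clause has
an occurrence without a facility, whose client pays at least $N$. If the
clause is false, the parent of this occurrence is closed as well, and the
client pays at least $2N$. The total would then be at least
$\Gamma+(m+1)N$. So all clauses are true. The argument holds whether or
not a site may have several facilities.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Baker} B.~S. Baker. Approximation algorithms for NP-complete
problems on planar graphs. \emph{J. ACM} 41(1), 1994.

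\bibitem{BP} R.~Bourneuf and M.~Pilipczuk. Bounding $\varepsilon$-scatter
dimension via metric sparsity. In \emph{SODA}, 2025.

\bibitem{BSS} J.~Byrka, A.~Srinivasan and C.~Swamy. Fault-tolerant
facility location: a randomized dependent LP-rounding algorithm. In
\emph{IPCO}, 2010. arXiv:1003.1295.

\bibitem{CCLMST} H.-C. Chang, J.~Conroy, H.~Le, L.~Milenkovi\'c,
S.~Solomon and C.~Than. Shortcut partitions in minor-free graphs: Steiner
point removal, distance oracles, tree covers, and more. In \emph{SODA},
2024. arXiv:2308.00555.

\bibitem{CKM} V.~Cohen-Addad, P.~N. Klein and C.~Mathieu. Local search
yields approximation schemes for $k$-means and $k$-median in Euclidean and
minor-free metrics. In \emph{FOCS}, 2016. arXiv:1603.09535.

\bibitem{CLPP} V.~Cohen-Addad, H.~Le, Ma.~Pilipczuk and Mi.~Pilipczuk.
Planar and minor-free metrics embed into metrics of polylogarithmic
treewidth with expected multiplicative distortion arbitrarily close to 1.
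In \emph{FOCS}, 2023. arXiv:2304.07268.

\bibitem{CPP} V.~Cohen-Addad, Ma.~Pilipczuk and Mi.~Pilipczuk. A
polynomial-time approximation scheme for facility location on planar
graphs. In \emph{FOCS}, 2019. arXiv:1904.10680.

\bibitem{CF} J.~Conroy and A.~Filtser. How to protect yourself from
threatening skeletons: optimal padded decompositions for minor-free
graphs. In \emph{STOC}, 2025.

\bibitem{CGST} W.~Cook, A.~M.~H. Gerards, A.~Schrijver and \'E.~Tardos.
Sensitivity theorems in integer linear programming. \emph{Math.
Programming} 34, 1986.

\bibitem{Dvorak} Z.~Dvo\v{r}\'ak. Baker game and polynomial-time
approximation schemes. In \emph{SODA}, 2020.

\bibitem{DS} Z.~Dvo\v{r}\'ak and J.-S. Sereni. On fractional fragility
rates of graph classes. \emph{Electron. J. Combin.} 27(4), 2020.

\bibitem{Filtser} A.~Filtser. On sparse covers of minor free graphs, low
dimensional metric embeddings, and other applications. arXiv:2401.14060.

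\bibitem{FL} A.~Filtser and H.~Le. Locality-sensitive orderings and
applications to reliable spanners. In \emph{STOC}, 2022.

\bibitem{GK} S.~Guha and S.~Khuller. Greedy strikes back: improved
facility location algorithms. \emph{J. Algorithms} 31(1), 1999.

\bibitem{HHLLS} M.~Hajiaghayi, W.~Hu, J.~Li, S.~Li and B.~Saha. A constant
factor approximation algorithm for fault-tolerant $k$-median. In
\emph{SODA}, 2014. arXiv:1307.2808.

\bibitem{HMM} M.~Hajiaghayi, M.~Mahdian and V.~Mirrokni. Metric facility
location at the approximation threshold. arXiv:2611.35229.

\bibitem{JV} K.~Jain and V.~V. Vazirani. An approximation algorithm for
the fault tolerant metric facility location problem. \emph{Algorithmica}
38(3), 2003.

\bibitem{KPR} P.~Klein, S.~Plotkin and S.~Rao. Excluded minors, network
decomposition, and multicommodity flow. In \emph{STOC}, 1993.

\bibitem{Kolen} A.~Kolen. Solving covering problems and the uncapacitated
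plant location problem on trees. \emph{European J. Oper. Res.} 12(3), 1983.

\bibitem{KLMN} R.~Krauthgamer, J.~R. Lee, M.~Mendel and A.~Naor. Measured
descent: a new embedding method for finite metrics. \emph{Geom. Funct.
Anal.} 15(4), 2005.

\bibitem{KKNSS} R.~Krishnaswamy, A.~Kumar, V.~Nagarajan, Y.~Sabharwal and
B.~Saha. The matroid median problem. In \emph{SODA}, 2011.

\bibitem{Li} S.~Li. A 1.488 approximation algorithm for the uncapacitated
facility location problem. \emph{Inform. and Comput.} 222, 2013.

\bibitem{LSG} K.~Liao, H.~Shen and L.~Guo. Constrained fault-tolerant
resource allocation. arXiv:1208.3835.

\bibitem{Murota} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{RB} B.~Rybicki and J.~Byrka. Improved approximation algorithm for
fault-tolerant facility placement. arXiv:1311.6615.

\bibitem{STV} S.~H. S{\ae}ther, J.~A. Telle and M.~Vatshelle. Solving
\#SAT and MaxSAT by dynamic programming. \emph{J. Artificial Intelligence
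Res.} 54, 2015.

\bibitem{XS} S.~Xu and H.~Shen. The fault-tolerant facility allocation
problem. In \emph{ISAAC}, 2009.

\bibitem{YC11} L.~Yan and M.~Chrobak. New results on the fault-tolerant
facility placement problem. arXiv:1108.5471.

\bibitem{YC12} L.~Yan and M.~Chrobak. LP-rounding algorithms for the
fault-tolerant facility placement problem. arXiv:1205.1281.

\end{thebibliography}

\end{document}
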